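# The Trade-off between Minimal Constraints and Safe Exploration in Inverse Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse Constrained Reinforcement Learning (ICRL) looks for a small set of prohibited state-action pairs that accounts for an expert's behavior. When the dynamics are unknown the learner must explore, and it is never told when it breaks the constraint it is inferring. We ask how many such violations are unavoidable. Suppose the hidden constraint prohibits at most $k$ pairs, and the learner may return $\alpha k$ pairs under which the expert is $\varepsilon$-optimal. With $S$ states, $A$ actions and effective horizon $H$, we show that the minimax number of violations is $\widetilde\Theta(SAH/(\alpha\varepsilon^2))$, for $\alpha$ above a logarithmic threshold and $\varepsilon$ below the inverse branching factor. This is a $1/\alpha$ fraction of the sample complexity. The upper bound comes from giving every non-expert action a usage quota, and it holds with probability one. We also locate the threshold for efficient computation, which lies at $\alpha=\Theta(H/\varepsilon)$ unless P = NP.

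## 1 Introduction

Safety constraints are often easier to demonstrate than to write down. ICRL infers them from an expert who maximizes a known reward subject to them (Scobee & Sastry, 2020; Malik et al., 2021). Prohibiting everything the expert does not do would always account for its behavior, so the aim is a *minimal* constraint.

Yue, Li & Liu (2025) formalized this aim through the minimal feasible cost set, and studied how to learn it by exploration rather than with a generative model. Their analysis counts samples. In a real system some of those samples are unsafe. Since costs are hidden, the learner cannot tell which, even afterwards.

This paper asks **how often a learner must violate a constraint in order to infer it**. The answer depends on how close to minimal the output has to be. Allowing $\alpha$ times as many prohibitions leaves the sample complexity essentially unchanged, but divides the number of violations by $\alpha$.

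We prove three results. First, Rationed Exploration (REX) commits at most a $3/\alpha$ fraction of its sample budget in violations, and that budget has an optimal leading term up to logarithms (Theorem 5.4). Second, no learner does better by more than logarithmic factors in the leading term (Theorem 6.1). Third, REX runs in polynomial time when $\alpha\ge 80H/\varepsilon$, while a constant factor below this the task is NP-hard even with known dynamics (Theorem 6.3).

## 2 Related Work

**Exploration in ICRL.** The closest work is Yue, Li & Liu (2025), whose algorithms BEAR and PCSE build on feasible-set methods for inverse RL (Metelli et al., 2021; Lindner et al., 2022). Yue et al. (2025) treat the generative setting. These papers recover a whole feasible set and bound only the number of samples. We ask for one nearly minimal constraint and bound the violations. Zhang et al. (2026) identify unsafe exploration as a weakness of ICRL, and avoid it by extrapolating a dynamics model learned near the demonstrations. We know of no earlier lower bound on violations in ICRL, nor of an upper bound better than the total sample count.

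**Violations during learning.** Violation bounds in constrained RL rely on observed costs or damage signals (Efroni et al., 2020; Castellano et al., 2021; Zuo et al., 2026). Han (2026) trades violations against identification time for finitely many known hypotheses. We observe no cost, and we trade violations against the size of the output.

**Techniques.** Bonuses of order $1/n$ come from Ménard et al. (2021) and Lee & Oh (2025), and we borrow from the latter the use of quadratic comparison functions to absorb variance terms. Hiding one good action in a tree is a standard lower-bound device (Domingues et al., 2021). Deleting actions to lower an agent's value is known as interdiction (Letchford & Vorobeychik, 2013), and selecting the saturated constraints of a packing program goes back to Hochbaum (1982).

## 3 Preliminaries

**Notation.** We write $z=(s,a)$, $Pf(z)=\sum_{s'}P(s'|z)f(s')$, and $\operatorname{Var}f$ for the variance of $f$ under the true row $P(\cdot|z)$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide logarithms of $S,A,H,1/\varepsilon,1/\delta$.

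**Constrained Markov Decision Process.** There are $S$ states, $A$ actions, a reward $r\in[0,1]$, an initial distribution $\mu_0$ and a discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. Every row of $P$ has at most $\Gamma$ nonzero entries; $\Gamma=S$ is always valid. Reward values are normalized:
$$J^\pi=(1-\gamma)\,\mathbb E^\pi\sum_t\gamma^tr(z_t)\in[0,1].$$
For a cost $c\in[0,C_{\max}]$ and a budget $0\le\tau<HC_{\max}$, a policy is *safe* if $\mathbb E^\pi\sum_t\gamma^tc(z_t)\le\tau$. The expert $\pi^E$ is deterministic and has value $J^E$. A *deviation* is a pair $(s,a)$ with $a\ne\pi^E(s)$.

**Interaction.** The learner knows everything except $P$, $c$ and $\pi^E$. It may take a step from its current state or reset to $s\sim\mu_0$. It observes transitions and the expert's action at visited states, but never a cost.

## 4 Explaining the Expert with Few Prohibitions

### 4.1 Minimal Feasible Costs

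Following Definition 4.2 of Yue, Li & Liu (2025), a cost $c$ is *feasible* if $\pi^E$ is optimal among safe policies. It is *minimal* if, among feasible costs, it minimizes the size of
$$\mathcal Q_c=\{(s,a):Q^{c,\pi^E}(s,a)>V^{c,\pi^E}(s)\},$$
where $Q^{c,\pi^E}$ and $V^{c,\pi^E}$ are the expert's cost value functions.

For a set $B$ of deviations, let $V_B$ be the optimal normalized value function among policies avoiding $B$, and let $J(B)=\mu_0V_B$.

**Definition 4.1.** A set $B$ of deviations is an *$\varepsilon$-explanation* if $J(B)\le J^E+\varepsilon$.

**Lemma 4.2.** *If $c$ is feasible, then $\mathcal Q_c$ is a $0$-explanation. Conversely, every $0$-explanation equals $\mathcal Q_c$ for some feasible $c$.*

Minimal feasible costs therefore correspond to smallest $0$-explanations, for hard and soft constraints alike. The pairs with positive reward advantage form the smallest one when the expert visits every state. In general they do not, because one prohibition can close off a region containing many of them.

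### 4.2 Optimality Criterion

An *instance* consists of an MDP, an expert, and a hidden feasible cost with $|\mathcal Q_c|\le k$. The bound $k$ is known. We write $\mathcal Q=\mathcal Q_c$ and $m=\alpha k$, where $1\le\alpha\le SA/k$.

**Definition 4.3.** A learner is *$(\alpha,\varepsilon,\delta)$-correct* if, on every instance, with probability at least $1-\delta$ it halts and returns an $\varepsilon$-explanation of size at most $m$. Its number of *violations* $Z$ is the number of steps at which it plays a pair of $\mathcal Q$.

Under a hard constraint, with an expert that is safe from every state, violations are exactly the steps of positive cost.

## 5 Exploration with Few Violations

### 5.1 Exploration via Usage Quotas

The idea is to prohibit any deviation that has been played $N$ times. This limits violations to $kN$, whatever $\mathcal Q$ is. It also spends few prohibitions, since at most $n^*/N$ pairs can reach the quota in $n^*$ steps.

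For $\varepsilon,\delta\in(0,1)$, set
$$\beta=\varepsilon/8,\quad R=\lceil\log_{3/2}(1/\beta)\rceil,\quad K=4L/\beta+36\Gamma L,\quad \bar n=\lceil 12HK/\beta\rceil,$$
where $L=O(\log(SAH/(\varepsilon\delta)))$ is the least positive integer with $8RSA\bar n^2e^{-L}\le\delta$. Further set
$$\Phi=SA(2+K\log_22\bar n),\quad T=\lceil24(\Phi+L)/\beta\rceil,\quad n^*=\lceil2HRT\rceil,\quad N=\lceil2n^*/m\rceil .$$

REX runs in $R$ phases. In each phase it stores the first $\bar n$ transitions from every pair. Let $n(z)$ be the number stored and $\widehat P$ their empirical law. In the empirical MDP, a pair with $n(z)=0$ is a self-loop with reward $0$. Hats denote quantities of this MDP.

The bonus is $b(z)=\min\{1,K/n(z)\}$, with $b(z)=1$ if $n(z)=0$. For a deterministic stationary policy $\pi$, define $\widehat X^\pi\in[0,1]^S$ by
$$\widehat X^\pi(s)=b(z)+(1-b(z))\,\gamma\,\widehat P\widehat X^\pi(z),\qquad z=(s,\pi(s)),$$
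and define $X^\pi$ likewise with $P$. As in BEAR, maximizing $\widehat X^\pi$ is a planning problem whose reward is the bonus.

**Algorithm 1 (REX).** Start with $B=B_0=\emptyset$. For $j=1,\dots,R$:

1. Discard the stored transitions, but keep the lifetime play counts.
2. While some $\pi$ avoiding $B$ has $\mu_0\widehat X^\pi>\beta$, reset and run a maximizer for one episode.
   - The episode ends with probability $1-\gamma$ after each step.
   - If a deviation is played for the $N$-th time overall, add it to $B$ and interrupt the episode.
   - Update $n,\widehat P,b$ after the episode.
3. Add to $B$ a set $F$ chosen by a pruning rule below, and call the result $B_j$.

Return $B_R$.

Appendix A.2 defines a concentration event $\mathcal E$ of probability at least $1-3\delta/4$.

**Lemma 5.1.** *The probability that $\mathcal E$ holds and REX does not halt within $n^*$ steps is at most $\delta/4$.*

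### 5.2 Pruning and Error Propagation

Let $\mathcal D$ be the set of deviations outside $B$ with $n(z)\ge1$, and let $\theta_j=\beta(5/4)^{R-j}$. We use one of two rules.

- **Exhaustive pruning** minimizes $\widehat J(B\cup F)$ over $F\subseteq\mathcal D$ with $|F|\le k$.
- **LP pruning** finds a normalized occupancy measure $\rho^*$ of the empirical MDP with maximal value, subject to $\rho^*=0$ on $B$ and $\rho^*\le u:=\theta_j/(Hk)$ on $\mathcal D$. It takes $F=\{z\in\mathcal D:\rho^*(z)=u\}$.

**Lemma 5.2.** *Both rules give $\widehat J(B\cup F)\le\widehat J(B\cup\mathcal Q)+\theta_j$. LP pruning gives $|F|\le Hk/\theta_j$.*

The prohibitions depend on the data, so they may overfit. A uniform bound over all sets would multiply the leading term by $\Gamma$ or by the size of the set. The next lemma avoids this loss.

**Lemma 5.3 (Error Propagation).** *On $\mathcal E$, let $B$ be the set held at the end of step 2 in phase $j$. Then $\widehat J(B\cup\mathcal Q)\le J^E+9\beta/4$, and every set of deviations $B'\supseteq B$ satisfies*
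$$J(B')\le\widehat J(B')+2\big(J(B_{j-1})-J(B')\big)+9\beta/4 .$$

Intuitively, new prohibitions can overfit only in proportion to the true progress they make. Each phase therefore removes a constant fraction of the remaining gap.

**Theorem 5.4 (Violation Complexity of REX).** *REX is $(\alpha,\varepsilon,\delta)$-correct with exhaustive pruning if $\alpha\ge2R=O(\log(8/\varepsilon))$, and with LP pruning if $\alpha\ge80H/\varepsilon$. With probability one,*
$$Z\le\frac{3n^*}{\alpha}=\widetilde O\!\left(\frac{SAH}{\alpha}\Big(\frac1{\varepsilon^2}+\frac\Gamma\varepsilon\Big)\right).$$
*With probability at least $1-\delta$ it takes at most $n^*$ steps and, with LP pruning, polynomial time.*

## 6 Lower Bounds

A learner might hope to do better by routing its exploration around the dangerous pairs. The next theorem rules this out, even for a learner that is given all of $\pi^E$. Logarithms here are in base 2.

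**Theorem 6.1.** *There is an absolute constant $C_1>0$ with the following property. Let $S\ge64$, $A\ge3$, $\Gamma\ge2$, $H\ge16\log S$, $\varepsilon<1/10$ and $\delta\le1/4$, and put*
$$Z_0=C_1\frac{SAH}{\alpha\varepsilon^2\log^2S}.$$
*For every $(\alpha,\varepsilon,\delta)$-correct learner:*

*(i) If $\alpha k\le SA/(768\log S)$, there is an instance on which $\mathbb EZ\ge Z_0$ and the expected number of steps is at least $\alpha Z_0$.*

*(ii) If $\alpha k\le S/(768\log S)$, there is an instance on which $Z\ge Z_0$ with probability at least $1/7$. On this instance the hidden cost is minimal, and every $\varepsilon$-explanation has at least $|\mathcal Q|/2$ pairs.*

Part (ii) shows that the bound does not depend on a redundant constraint. The learner has to violate prohibitions that are needed to explain the expert.

**Corollary 6.2.** *Under the hypotheses of Theorem 6.1(i), if $\alpha\ge2R$ and $\varepsilon\le1/\Gamma$, the minimax expected number of violations is $\widetilde\Theta(SAH/(\alpha\varepsilon^2))$.*

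For bounded branching, as in gridworlds, this covers every accuracy below a constant. For an unnormalized accuracy $\varepsilon'=H\varepsilon$, the rate reads $SA/(\alpha(1-\gamma)^3\varepsilon'^2)$.

The stronger requirement on $\alpha$ for LP pruning is also necessary.

**Theorem 6.3.** *Fix rational $\gamma\ge1/2$, $\varepsilon\le1/8$ and $1\le\alpha\le H/(16\varepsilon)-2$. Given an MDP, an expert, and $k$ such that a $0$-explanation of size at most $k$ exists, it is NP-hard to find an $\varepsilon$-explanation of size at most $\alpha k$.*

## 7 Conclusions

**Summary.** In the range of Corollary 6.2, the number of violations times the approximation factor equals the sample complexity, up to logarithms. A usage quota attains this trade-off without ever observing a cost.

**Limitations and Future Work.** The bounds do not match when $\varepsilon$ is much larger than $1/\Gamma$; a similar lower-order term appears in the best-policy identification bound of Lee & Oh (2025). Our upper bound does not cover $\alpha<2R$ or stochastic experts. The results are minimax, and easier instances may allow fewer violations. Finally, an explanation need not contain $\mathcal Q$, which is not identifiable from the expert in general.

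## 8 Discussions

**Exploration versus a Generative Model.** A learner that can place the system in any state may replace step 2 by drawing $\bar n$ transitions from each pair outside $B$. Then $\widehat X^\pi\le HK/\bar n\le\beta$ for all $\pi$ avoiding $B$, so Lemmas 5.2 and 5.3 apply unchanged. This learner uses the same order of samples as REX, but commits at most
$$kR\bar n=\widetilde O\big(kH(\varepsilon^{-2}+\Gamma\varepsilon^{-1})\big)$$
violations. In the range of Corollary 6.2, having to travel therefore multiplies the violations by at least $SA/m$, up to logarithms. Counting samples does not reveal this difference.

## Appendix A: Proofs of the Theoretical Results

### A.1 Proof of Lemma 4.2

Since $\pi^E$ is deterministic, $\mathcal Q_c$ contains only deviations. By the performance difference identity, a policy avoiding $\mathcal Q_c$ costs no more than the expert. It is therefore safe, and its value is at most $J^E$.

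Conversely, let $B$ be a $0$-explanation and put $c=\tau/H+(C_{\max}-\tau/H)\mathbf 1_B$. The expert costs exactly $\tau$ from every state, so $\mathcal Q_c=B$. A policy is safe exactly when it almost surely never plays $B$, and such a policy has value at most $J(B)\le J^E$. ∎

### A.2 The Good Event and a Comparison Lemma

Let $\phi_\pm(v)=v\pm\beta v(1-v)$. Both are increasing, $2$-Lipschitz maps of $[0,1]$ to itself, within $\beta/4$ of the identity. The map $\phi_+$ is concave and $\phi_-$ is convex, and
$$\phi_\pm(Pf)=P\phi_\pm(f)\pm\beta\operatorname{Var}f .$$

Let $\mathcal E$ be the event that, in every phase $j$ and for every pair with $n=n(z)\ge1$:

- **(E1)** For $f\in\{V_{B_{j-1}},\,\phi_+(V_{\mathcal Q})\}$, we have $|(\widehat P-P)f|\le\frac\beta4\operatorname{Var}f+\frac{4L}{\beta n}$.
- **(E2)** For all $f$ and all $\lambda>0$ with $\lambda(\max f-\min f)\le1$, we have $|(\widehat P-P)f|\le\lambda\operatorname{Var}f+\frac{\Gamma L}{\lambda n}$.

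To bound its probability, draw in advance an i.i.d. sequence of next states for each phase and pair. The two functions in (E1) are independent of the sequences of phase $j$.

Since $e^x\le1+x+x^2$ for $x\le1$, we have $\ln Pe^{\pm\lambda(f-Pf)}\le\lambda^2\operatorname{Var}f$ for $\lambda$ as in (E2). By Chernoff's bound with $\lambda=\beta/4$, (E1) fails for given $z,n$ with probability at most $4e^{-L}$.

The method of types gives $\Pr(\mathrm{KL}(\widehat P\|P)>x)\le(n+1)^\Gamma e^{-nx}$ (Cover & Thomas, 2006, Theorem 11.2.1). Hence $\mathrm{KL}(\widehat P\|P)\le\Gamma L/n$, except with probability $(n+1)e^{-L}$. Then (E2) follows from the Donsker–Varadhan inequality
$$\pm\lambda(\widehat P-P)f\le\mathrm{KL}(\widehat P\|P)+\ln Pe^{\pm\lambda(f-Pf)}.$$
A union bound gives $\Pr(\mathcal E^c)\le6RSA\bar n^2e^{-L}\le3\delta/4$.

**Lemma A.1.** *Let $\sigma,\Lambda\ge0$ and let $\Delta\le\Lambda$ be a function on states. Suppose $\Delta(s)\le\sigma b(z)+\gamma P\Delta(z)$ at every $z=(s,\pi(s))$ with $b(z)<1$. Then $\Delta\le(\sigma+\Lambda)X^\pi$. The same holds with $\widehat P$ and $\widehat X^\pi$.*

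*Proof.* Using $b\gamma P\Delta\le b\Lambda$ gives $\Delta\le(\sigma+\Lambda)b+(1-b)\gamma P\Delta$. This inequality is trivial where $b=1$. Iterate it. ∎

Whenever $b(z)<1$ we have $b=K/n$, and the empirical reward at $z$ equals $r(z)$.

### A.3 Proof of Lemma 5.1

**Step 1: on $\mathcal E$, $\widehat X^\pi\le6X^\pi$.** Write $x=\widehat X^\pi$ and $\chi(v)=v+v^2$, which is increasing and $3$-Lipschitz on $[0,1]$. Where $b<1$, (E2) with $\lambda=1/3$ gives
$$x(s)\le\gamma Px+b+\tfrac\gamma3\operatorname{Var}x+3\Gamma L/n .$$
Since $\chi(\gamma v)\le\gamma\chi(v)$ and $9\Gamma L/n\le b$,
$$\chi(x(s))\le\gamma\chi(Px)+\gamma\operatorname{Var}x+4b=\gamma P\chi(x)+4b .$$
Lemma A.1 with $\sigma=4$ and $\Lambda=2$ gives $x\le\chi(x)\le6X^\pi$. So on $\mathcal E$, every episode starts with $\mu_0X^\pi>\beta/6$.

**Step 2: progress in one episode.** Evaluate $n$ and $b$ at the start of the episode. Put $Y=1$ if the episode is interrupted. Otherwise put $Y=\min\{1,\sum_t b(z_t)\mathbf 1[n(z_t)<\bar n]\}$.

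For an uninterrupted run of $\pi$,
$$\mu_0X^\pi=\mathbb E\Big[1-\prod_t(1-b(z_t))\Big]\le\mathbb E\min\Big\{1,\sum_tb(z_t)\Big\}.$$
Such a run has expected length $H$, so pairs with $n=\bar n$ contribute at most $HK/\bar n\le\beta/12$. Hence $\mu_0X^\pi>\beta/6$ implies $\mathbb E[Y\mid\text{past}]\ge\beta/12$. As $Y\in[0,1]$, it also implies $\mathbb E[e^{-Y}\mid\text{past}]\le e^{-\beta/24}$.

**Step 3: in each phase, $\sum Y\le\Phi$.** At most $SA$ episodes are interrupted. In any other episode, a pair with $n<\bar n$ that is played $i\ge1$ times contributes at most $\min\{1,ib\}$. The case $n=0$ occurs at most once per pair. For $n\ge1$ the contribution is at most $K\log_2(1+\min\{1,i/n\})$, and these terms telescope to at most $K\log_22\bar n$.

**Step 4: conclusion.** By Steps 2 and 3 and Markov's inequality, a phase contains $T$ episodes that all start with $\mu_0X^\pi>\beta/6$ with probability at most $e^{\Phi-\beta T/24}\le e^{-L}$. By Chernoff's bound, the first $n^*$ termination coins end more than $RT$ episodes, except with probability $e^{-RT/4}\le e^{-L}$. The total failure probability is at most $(R+1)e^{-L}\le\delta/4$. ∎

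### A.4 Proof of Lemma 5.2

Deleting zero-reward self-loops changes no optimal value, provided each state keeps an action. So $\widehat J(B\cup\mathcal Q)=\widehat J(B\cup\mathcal Q')$, where $\mathcal Q'=\mathcal Q\cap\mathcal D$. This settles exhaustive pruning.

The linear program is feasible, because the expert satisfies its constraints. Since $\rho^*$ sums to one, $|F|\le1/u$.

Let $\rho$ be any occupancy measure avoiding $B\cup F$. Then $(1-t)\rho^*+t\rho$ is feasible for small $t>0$. Optimality of $\rho^*$ gives $\widehat J(B\cup F)\le\langle\rho^*,\hat r\rangle$.

With $V=\widehat V_{B\cup\mathcal Q'}$, the flow equations give
$$\langle\rho^*,\hat r\rangle-\mu_0V=H\sum_{z=(s,a)}\rho^*(z)\big[(1-\gamma)\hat r(z)+\gamma\widehat PV(z)-V(s)\big].$$
The bracket is nonpositive outside $B\cup\mathcal Q'$ and at most $1$ on $\mathcal Q'$, while $\rho^*$ vanishes on $B$. The right side is therefore at most $Hku=\theta_j$. ∎

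### A.5 Proof of Lemma 5.3

When step 2 ends, $\mu_0\widehat X^\pi\le\beta$ for every $\pi$ avoiding $B$. In the displays below, $z=(s,\pi(s))$ and $b(z)<1$.

**First claim.** Let $\pi$ be empirically optimal among policies avoiding $B\cup\mathcal Q$, and put $f=\phi_+(V_{\mathcal Q})$. Since $z\notin\mathcal Q$, we have $V_{\mathcal Q}(s)\ge(1-\gamma)r+\gamma PV_{\mathcal Q}$. Concavity and $\phi_+(r)\ge r$ give
$$f(s)\ge(1-\gamma)r+\gamma(Pf+\beta\operatorname{Var}V_{\mathcal Q})\ge(1-\gamma)r+\gamma\widehat Pf-b .$$
The last step uses (E1) and $\operatorname{Var}f\le4\operatorname{Var}V_{\mathcal Q}$.

Thus $\Delta=\widehat V_{B\cup\mathcal Q}-f$ satisfies $\Delta\le b+\gamma\widehat P\Delta$ and $\Delta\le1$. Lemma A.1 gives $\mu_0\Delta\le2\beta$. Finally, $\mu_0f\le J^E+\beta/4$ by Lemma 4.2.

**Second claim.** Let $\pi$ be truly optimal among policies avoiding $B'$. Put
$$U=V_{B_{j-1}},\qquad V=V_{B'},\qquad W=U-V\in[0,1].$$
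Since $z\notin B_{j-1}$, we have $W(s)\ge\gamma PW$. The map $\psi(w)=2w-w^2$ is increasing and concave on $[0,1]$, with $\psi(0)=0$. Hence
$$\psi(W(s))\ge\gamma\psi(PW)=\gamma(P\psi(W)+\operatorname{Var}W).$$
Convexity and $\phi_-(r)\le r$ give
$$\phi_-(V(s))\le(1-\gamma)r+\gamma(P\phi_-(V)-\beta\operatorname{Var}V).$$
So $f=\phi_-(V)-\psi(W)$ satisfies
$$f(s)\le(1-\gamma)r+\gamma\big(Pf-\beta\operatorname{Var}V-\operatorname{Var}W\big).\tag{1}$$

Now split $f=U+g$, where $g=-(3W-W^2)-\beta V(1-V)$. We have
$$\operatorname{Var}U\le2\operatorname{Var}V+2\operatorname{Var}W,\qquad\operatorname{Var}g\le18\operatorname{Var}W+2\beta^2\operatorname{Var}V,$$
and $\max g-\min g\le3$. Apply (E1) to $U$, and (E2) with $\lambda=1/36$ to $g$:
$$(P-\widehat P)f\le\Big(\frac\beta2+\frac{\beta^2}{18}\Big)\operatorname{Var}V+\Big(\frac\beta2+\frac12\Big)\operatorname{Var}W+\frac Kn .$$
The variance terms are absorbed by those in (1), so $f(s)\le(1-\gamma)r+\gamma\widehat Pf+b$.

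Thus $\Delta=f-\widehat V_{B'}$ satisfies $\Delta\le b+\gamma\widehat P\Delta$ and $\Delta\le1$. Lemma A.1 gives $\mu_0\Delta\le2\beta$. The claim follows from $\mu_0f\ge J(B')-\beta/4-2\mu_0W$. ∎

### A.6 Proof of Theorem 5.4

Every pair of $\mathcal Q$ is a deviation, so it is played at most $N$ times. Since $m\le SA\le n^*$, we always have $Z\le kN\le3n^*/\alpha$.

With probability at least $1-\delta$, $\mathcal E$ holds and REX halts within $n^*$ steps. Assume both. The quota then adds at most $n^*/N\le m/2$ pairs. Exhaustive pruning adds at most $Rk$ pairs, and LP pruning adds at most $\sum_jHk/\theta_j\le40Hk/\varepsilon$. Under the stated conditions on $\alpha$, each of these is at most $m/2$.

Let $g_j=J(B_j)-J^E$. Lemmas 5.2 and 5.3 with $B'=B_j$ give $g_j\le\theta_j+9\beta/2+2(g_{j-1}-g_j)$, that is,
$$g_j\le\tfrac23g_{j-1}+\tfrac32\beta+\tfrac13\theta_j .$$
Since $g_0\le1$,
$$g_R\le(2/3)^R+\tfrac92\beta+\tfrac\beta3\sum_{i\ge0}(5/6)^i\le\tfrac{15}2\beta<\varepsilon .$$
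With LP pruning, every optimization in REX is a linear program of polynomial size. ∎

### A.7 Proof of Theorem 6.1

**Construction.** Let $\ell$ be the largest integer with $(\ell+5)2^\ell\le S$, so that $2^\ell>S/(4\log S)$. Let $D$ be the power of two in $[32m,64m)$. Put $2^d=\min\{D,2^\ell\}$ and $\nu=D/2^d$. The hypothesis of (i) gives $2\nu\le A-1$, and that of (ii) gives $\nu=1$.

The process starts at a root and moves in cycles of $h=d+\ell+2\le2\log S$ steps.

1. *Entrances.* A binary tree of depth $d$, with fair random transitions, leads from the root to a uniform entrance $(0,e)$, where $e\in\{0,1\}^d$.
2. *Butterfly.* At a state $(i,y)$ with $i<d$, each bit value has $\nu$ identical deviations. They write that value into coordinate $i+1$ of $y$ and move to layer $i+1$.
3. *Doors.* At $(d,y)$ there are $\nu$ identical deviations, called doors. They lead into a binary tree of depth $\ell-d$ that belongs to $y$ alone, in which two deviations per internal node choose the child. There are $D$ doors in total.
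4. *Arms.* Each of the $2^\ell$ leaves has $A-1$ deviations, called arms. An arm leads to an absorbing goal with probability $p=\gamma^{-h}-1$, and otherwise to the root. There are $G=(A-1)2^\ell\ge SA/(6\log S)$ arms.

From the entrances onward, the expert's action leads into a chain of $\ell+1$ waiting states, at the position that keeps the cycle length $h$. At a leaf or at the last waiting state, its action has the transition law of an arm. All unspecified actions copy the expert's. The reward is $1$ at the goal and $0$ elsewhere.

This uses at most $(\ell+5)2^\ell$ states, and we pad with unreachable ones. The branching factor is $2$. Since $H\ge8h$, we have $p\le8h/(7H)\le1/7$.

A *needle* is an arm whose success probability is raised to $p'=(1+10\varepsilon)p$. Put
$$\kappa=\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(p'))\le\frac{(p'-p)^2}{p'(1-p')}\le140\varepsilon^2p\le\frac{320\varepsilon^2\log S}{H}.$$
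Then $kG/(D\kappa)=\Omega(SAH/(\alpha\varepsilon^2\log^2S))$. All our instances share the reward and the expert. We specify their hidden sets $\mathcal Q$, and Lemma 4.2 supplies the costs.

**Two facts.** A policy that succeeds with probability $q$ per cycle has value $q/(p+q)$. So $J^E=1/2$, and every policy that plays no needle has this value.

Say that $B$ *shields* an arm if, for more than half of the entrances, every route from that entrance to the arm meets $B$. If $B$ does not shield some needle, a policy avoiding $B$ achieves $q\ge(1+5\varepsilon)p$. Its value is at least $\frac12+\frac{5\varepsilon}{4+10\varepsilon}>\frac12+\varepsilon$. Hence:

**(F1)** An $\varepsilon$-explanation shields every needle. Likewise, a $0$-explanation meets every route to every needle.

Choose an entrance, an arm and the parallel copies uniformly and independently. The resulting route contains any given deviation with probability at most $1/D$. If $|B|\le m$, it meets $B$ with probability at most $1/32$. Hence:

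**(F2)** A set of at most $m$ deviations shields at most $1/16$ of the arms.

We also use a standard identity. For two environments differing only in whether $x$ is a needle, the KL divergence from the law of a stopped history without the needle to its law with the needle is $\kappa$ times the expected number of plays of $x$ under the former.

**Part (i).** Let $\mathbb P_0$ be the law of the history without needles. Let $\mathbb P_x$ be its law with the single needle $x$, a valid instance with $\mathcal Q=\{x\}$.

Consider the event that the learner returns at most $m$ pairs shielding $x$. By (F1) it has $\mathbb P_x$-probability at least $3/4$. By (F2) its $\mathbb P_0$-probability, averaged over $x$, is at most $1/16$.

The inequalities of Pinsker and Jensen show that the average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_x)$ is at least $2(11/16)^2>1/2$. So under $\mathbb P_0$, arms are played at least $G/(2\kappa)$ times in expectation. Each such play is preceded by its own play of a door.

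Take as $\mathcal Q$ the $k$ doors with the largest expected number of plays. This is a valid instance without needles, and $\mathbb P_0$ does not depend on $\mathcal Q$. Thus $\mathbb EZ\ge kG/(2D\kappa)$. The expected number of steps is at least $G/(2\kappa)$, which is at least $\alpha$ times this bound.

**Part (ii).** Here $\nu=1$, so routes are unique. Let $k_0$ be the largest power of two not exceeding $k$. Split the doors into $k_0$ blocks according to their first $\log k_0$ bits.

Draw a random instance as follows. Independently, each block is empty with probability $1/2$, and otherwise has one needle at a uniformly random arm behind it. Let $\mathcal Q$ consist of the doors in front of the needles.

*The hidden set is minimal.* Define the *load* of a deviation as the sum, over needles, of the fraction of entrances whose route to that needle contains it. A deviation in butterfly layer $i$ serves a $2^{i-d}$ fraction of the entrances and at most $\max\{1,k_0/2^{i+1}\}$ needles. Any other deviation serves at most one needle. So every load is at most $1$. By (F1), a $0$-explanation has at least $|\mathcal Q|$ pairs, and an $\varepsilon$-explanation has at least $|\mathcal Q|/2$.

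*Its doors are played often.* Put $n_0=\lceil G/(32D\kappa)\rceil$. Fix a block and condition on the other blocks. Let $\mathbb P_0$ and $\mathbb P_x$ now be the laws with this block empty and with needle $x$ in it.

Stop the history when the door of $x$ is played for the $n_0$-th time. Until then, the $G/D$ arms behind that door receive at most $n_0-1$ plays in total. Averaged over $x$, the stopped laws therefore have KL divergence at most $1/32$, and total variation distance at most $1/8$.

Let $E_x$ be the event that the learner halts before this stopping time and returns at most $m$ pairs shielding $x$. It is determined by the stopped history. By (F1), under $\mathbb P_x$ the door of $x$ is played at least $n_0$ times with probability at least $3/4-\mathbb P_x(E_x)$. Averaged over $x$, this is at least
$$\tfrac34-\tfrac18-\mathbb E_0[\omega],$$
where $\omega$ is the fraction of the block's arms shielded by the output. We set $\omega=0$ if there is no output of size at most $m$.

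Now average over the other blocks and over the choice of block. Conditioning on a block being empty at most doubles an expectation, so (F2) bounds the average of $\mathbb E_0[\omega]$ by $1/8$.

It follows that, in expectation, at least $k_0/4$ doors of $\mathcal Q$ are played at least $n_0$ times. There are at most $k_0$ such doors, so with probability at least $1/7$ there are at least $k_0/8$. Some fixed instance therefore has
$$Z\ge k_0n_0/8\ge kG/(512D\kappa)$$
with probability at least $1/7$. ∎

Corollary 6.2 follows by combining part (i) with Theorem 5.4.

### A.8 Proof of Theorem 6.3

For each fixed $d\ge3$, minimum vertex cover in $d$-uniform hypergraphs is NP-hard to approximate within any constant below $d-1$ (Dinur et al., 2005, Theorem 4.1). Take $d=\lfloor H/(16\varepsilon)\rfloor$, so that $d\ge3$ and $\alpha<d-1$.

Given a hypergraph on $n$ vertices, build an MDP with an initial hub, one state per vertex, and two absorbing states.

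- At the hub, each hyperedge has $n+1$ identical deviations. Each has reward $1$ and leads to a uniform vertex of that hyperedge.
- At a vertex, one deviation has reward $1$ and returns to the hub.
- The expert's action yields reward $1-2\varepsilon$ forever from the hub, and $0$ forever from a vertex. All remaining actions copy it.

Prohibit the return actions of a vertex cover. A stationary deterministic policy that selects a hyperedge then has value $v$ satisfying
$$v\le1-\gamma+\gamma(1-1/d)(1-\gamma+\gamma v).$$
Rearranging,
$$1-v\ge\frac{\gamma}{d(1-\gamma^2)+\gamma^2}\ge\frac{1/2}{2d/H+1}\ge2\varepsilon .$$
So a cover of size $k$ gives a $0$-explanation of size $k$.

Conversely, an $\varepsilon$-explanation with at most $n$ pairs leaves an action for every hyperedge. It must prohibit the return action at some vertex of each hyperedge, since otherwise value $1$ is attainable. It thus yields a cover of no greater size.

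Run the supposed algorithm for $k=1,\dots,n$, cutting it off at its polynomial time bound. Keep the smallest cover obtained, with the whole vertex set as a default. This is an $\alpha$-approximation. ∎
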